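\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{main-result}{Main Result}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}

\title{Short Proofs for the Price of Anarchy under Risk Aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kesselheim and Kodric showed that the single-item all-pay auction has unbounded price of anarchy for Bayes-Nash equilibria if agents may be arbitrarily risk averse. We give a short proof of this theorem, in which the equilibrium conditions reduce to one cancellation and one completed square. It needs two agents instead of three, and one of them is risk neutral. If the other weighs losses $C$ times as heavily as gains, we obtain a lower bound of order $C^{1/4}$, where the original proof gives order $\log C$. We also give a compact proof of the accompanying positive result: for normalized risk-averse utilities, smoothness guarantees lose at most a factor of $2$, provided that the smoothness deviations never yield negative utility.
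\end{abstract}

\section{Introduction}\label{sec:introduction}

In an all-pay auction, the highest bidder receives an item and every bidder pays her bid. Like the first-price auction, this format invites strategic bidding, and the item may end up with the wrong agent. The \emph{price of anarchy} measures the damage as the worst ratio of optimal welfare to equilibrium welfare. For \emph{risk-neutral} agents with independent values, it is at most $2$ in both formats~\cite{ST13}.

A \emph{risk-averse} agent maximizes the expectation of $h(\text{value}-\text{payment})$ for a concave, non-decreasing function $h$. Kesselheim and Kodric~\cite{KK18} discovered that such agents separate the two formats. Once utilities are normalized to a common scale, the first-price auction retains a constant guarantee, while the all-pay auction has none. Their proof of the latter fact takes a good deal of calculation. This leads to the question behind this note: \emph{Is there a bad equilibrium of the all-pay auction that can be verified at a glance?}

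\subsection{Our Contribution}

We give self-contained proofs of both main results of~\cite{KK18}, numbered as they are there. The first concerns mechanisms in which agents can deviate without risking a loss.

\begin{main-result}\label{mr:smooth}
Suppose that a mechanism is $(\lambda,\mu)$-smooth for quasilinear utilities, by means of deviations that never yield negative utility. For normalized risk-averse agents who are free to opt out, its price of anarchy is at most $2\max\{1,\mu\}/\lambda$. This holds for correlated equilibria and for Bayes-Nash equilibria with independent types.
\end{main-result}

The original proof of this result is already elementary, and here we only streamline the standard smoothness argument, so that one chain of inequalities covers both equilibrium concepts and all $\mu$. Our main contribution is a new proof of the second result, which is where the difficulty lies.

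\begin{main-result}\label{mr:allpay}
For every $n\ge2$, the Bayes-Nash price of anarchy of the single-item all-pay auction with $n$ agents is unbounded over normalized risk-averse utilities. This remains true if all agents but one are risk neutral.
\end{main-result}

The proof in~\cite{KK18} starts from a symmetric equilibrium of two agents with exponential utilities. Their bidding function is given by an integral and is verified by differentiating through its inverse. A third agent of high value is then shown to stay out, using two estimates of this integral and a case distinction on her bid.

We let the high-value agent stay out only \emph{most of the time}. Her rare bids are enough to keep a single opponent bidding, so the auxiliary equilibrium disappears. Moreover, we choose the bids first and the values afterwards, so there is no bidding function to solve for or to estimate. The resulting equilibrium is mixed. As the one in~\cite{KK18} is pure, we show in Appendix~\ref{sec:pure} that a small change makes ours pure as well.

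\subsection{Related Work}

The model and both results (the second for three agents) are due to Kesselheim and Kodric~\cite{KK18}. From their construction we keep the piecewise linear utility and the idea that rare high bids discourage an agent of high value. We do not revisit their results on budgets and variance aversion. Smoothness originates with Roughgarden~\cite{R09}. Section~\ref{sec:smooth} follows the version for mechanisms by Syrgkanis and Tardos~\cite{ST13}, including their use of an independently sampled type profile.

Deriving values from prescribed bids is a known technique for first-price auctions with risk-neutral agents. Hartline, Hoy, and Taggart~\cite[Appendix~A]{HHT14} make a bidder of fixed value $1$ indifferent over an interval of bids and obtain her opponents' values from first-order conditions. We apply this plan to a different auction and utility. A related two-bidder example appears in~\cite[Appendix~B]{CKST13}, and Jin and Lu~\cite{JL22} use bid-to-value mappings to find the worst first-price instance.

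Equilibria in which one player earns zero utility and has an atom at bid $0$ are familiar from all-pay auctions with complete information~\cite{BKV96}. Chen, Ong, and Segev~\cite{COS17} characterize mixed equilibria in that setting under heterogeneous risk and loss aversion. For private values, Parreiras and Rubinchik~\cite{PR10} show that heterogeneous contestants may drop out completely, which in their model requires at least three of them. We are not aware of an earlier two-agent proof of Main Result~\ref{mr:allpay}.

\section{Preliminaries}\label{sec:preliminaries}

\subsection{Setting}

There are $n$ players and a set $\mathcal{X}$ of outcomes. The type of player $i$ is a valuation $v_i\colon\mathcal{X}\to\mathbb{R}_{\ge0}$. For an outcome $\bx$ and a payment $p_i\ge0$, we write $u_i^{v_i}(\bx,p_i)$ for her utility and $\hat u_i^{v_i}(\bx,p_i)=v_i(\bx)-p_i$ for its quasilinear counterpart. A mechanism maps each action profile $\ba$ to an outcome $X(\ba)$ and payments $p_i(\ba)$, which lets us treat utilities and welfare as functions of $\ba$. Social welfare and the two optima are
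\[
\SW^{\bv}(\bx,\bp)=\sum_i\bigl(u_i^{v_i}(\bx,p_i)+p_i\bigr),\quad
\OPT(\bv)=\sup_{\bx,\bp}\SW^{\bv}(\bx,\bp),\quad
\widehat{\OPT}(\bv)=\sup_{\bx}\sum_i v_i(\bx).
\]
In a single-item auction, actions are non-negative bids, $v_i$ also denotes the value of winning, and losing has value $0$.

\subsection{Solution Concepts}

For fixed types, a \emph{correlated equilibrium} is a random action profile $\ba$ such that no player $i$, having seen $a_i$, can raise her expected utility by switching to another action. In the Bayesian setting, types are independent, and each player chooses an action based on her type and her private randomness. Such strategies form a \emph{Bayes-Nash equilibrium} if each type of each player maximizes her expected utility against the others' strategies. It is \emph{pure} if types determine actions.

The \emph{price of anarchy} is the supremum of $\E[\OPT]/\E[\SW]$ over instances and their equilibria. As in~\cite{KK18}, players can opt out, so expected equilibrium utilities are non-negative. All expectations are assumed to be finite.

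\subsection{Risk-Averse Utilities}

Following~\cite{KK18}, a utility is \emph{normalized risk-averse} if, for every outcome $\bx$,
\begin{enumerate}
\item\label{p:monotone} $u_i^{v_i}(\bx,p)$ is non-increasing in $p$;
\item\label{p:normal} it equals $v_i(\bx)-p$ at $p=0$ and at $p=v_i(\bx)$;
\item\label{p:concave} it is at least $v_i(\bx)-p$ for $0\le p\le v_i(\bx)$, and at most $v_i(\bx)-p$ for $p>v_i(\bx)$.
\end{enumerate}
For example, for $C\ge1$ the function
\[
h_C(y)=\min\{y,\,Cy\}
\]
is concave and increasing, and $h_C(v_i(\bx)-p)$ has all three properties. It leaves gains unchanged and multiplies losses by $C$. The case $C=1$ is risk neutrality.

\section{Safe Deviations Preserve Welfare Guarantees (Main Result~\ref{mr:smooth})}\label{sec:smooth}

The positive result rests on the fact that a risk-averse player values a deviation without losses at least as much as a risk-neutral one does.

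\begin{definition}
A mechanism is \emph{$(\lambda,\mu)$-smooth} for quasilinear utilities, where $\lambda>0$ and $\mu\ge0$, if there are randomized actions $a_i^*(\bv,a_i)$ such that for all $\bv$ and $\ba$
\[
\sum_i\E\bigl[\hat u_i^{v_i}(a_i^*(\bv,a_i),\ba_{-i})\bigr]\ge\lambda\,\widehat{\OPT}(\bv)-\mu\sum_i p_i(\ba)\enspace.
\]
We call these deviations \emph{safe} if every action in the support of $a_i^*(\bv,a_i)$ gives type $v_i$ non-negative quasilinear utility against every $\ba_{-i}$.
\end{definition}

\begin{theorem}\label{thm:smooth}
Let a mechanism be $(\lambda,\mu)$-smooth for quasilinear utilities with safe deviations. Under normalized risk-averse utilities, every correlated equilibrium and every Bayes-Nash equilibrium satisfies $\E[\SW]\ge\frac{\lambda}{2\max\{1,\mu\}}\,\E[\OPT]$.
\end{theorem}

\begin{proof}
Let $(\bv,\ba)$ be the types and actions in equilibrium. Independently draw a copy $\bw$ of $\bv$, and then draw $d_i$ from $a_i^*(\bw,a_i)$. We have
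\begin{equation}\label{eq:deviation}
\E[u_i^{v_i}(\ba)]\ge\E[u_i^{w_i}(d_i,\ba_{-i})]\ge\E[\hat u_i^{w_i}(d_i,\ba_{-i})]\enspace.
\end{equation}
For a correlated equilibrium, $\bw=\bv$ and the first inequality is the definition. For a Bayes-Nash equilibrium, $(w_i,d_i)$ is independent of $\ba_{-i}$, so $d_i$ earns type $w_i$ at most her equilibrium utility; now average over $w_i$, which is distributed like $v_i$. The second inequality follows from safety and Property~\ref{p:concave}.

Let $U\ge0$ be the expected total utility of the players and $R\ge0$ the expected revenue. Summing~\eqref{eq:deviation} and applying smoothness to $(\bw,\ba)$ gives
\[
\max\{1,\mu\}\,\E[\SW]\ge U+\mu R\ge\lambda\,\E[\widehat{\OPT}]\enspace.
\]
Finally, $\OPT\le2\,\widehat{\OPT}$ because $u_i^{v_i}(\bx,p)+p\le2v_i(\bx)$. Indeed, if $p\le v_i(\bx)$, both summands are at most $v_i(\bx)$ by Properties~\ref{p:monotone} and~\ref{p:normal}. Otherwise their sum is, by Property~\ref{p:concave}.
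\end{proof}

The proof also covers \emph{weak} smoothness, which is used for second-price auctions. There, the right-hand side of the smoothness condition has a further term $-\mu_2\sum_iW_i$, where $W_i$ is the most that action $a_i$ can be charged for the outcome $X(\ba)$. If the equilibrium satisfies the no-overbidding condition $W_i\le v_i(X(\ba))$ pointwise, Property~\ref{p:concave} gives $\sum_iW_i\le\SW$, and we merely replace $\max\{1,\mu\}$ by $\max\{1,\mu\}+\mu_2$.

\section{A Bad All-Pay Equilibrium with Two Players (Main Result~\ref{mr:allpay})}\label{sec:allpay}

In an all-pay auction, no positive bid is safe. We now show that a single risk-averse player can cause almost all welfare to be lost.

\begin{theorem}\label{thm:allpay}
Let $n\ge2$, $0<\delta<1$, and $C=\delta^{-4}$. Consider the single-item all-pay auction, with any tie-breaking rule, in which player~1 has utility function $h_C$ and the other $n-1$ players are risk neutral. There are independent bounded values with $\OPT\ge1$ and a Bayes-Nash equilibrium with
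\[
\E[\SW]\le\E[\text{value of the winner}]\le(1+\pi)\,\delta\enspace.
\]
Hence the price of anarchy is at least $C^{1/4}/(1+\pi)$, which is unbounded as $C\to\infty$.
\end{theorem}

The idea is to let player~2 bid so that every bid up to $1$ is a break-even gamble for player~1. For large $C$, a slight chance of losing achieves this, so player~2's bids are nearly always tiny. Being indifferent, player~1 is willing to stay out most of the time. It remains to give player~2 values that justify her bids, and tiny bids are justified by tiny values.

\begin{proof}[Proof of Theorem~\ref{thm:allpay}]
Define two distribution functions on $[0,1]$ by
\[
F(b)=1-\delta+\delta\sqrt b\qquad\text{and}\qquad G(b)=\frac{Cb}{Cb+1-b}\enspace.
\]
The only atom of $F$ is at $0$, and $G$ has no atoms.

Player~1 has value $1$, so $\OPT\ge1$, and she draws her bid $b_1$ from $F$. Independently, draw $B\in(0,1]$ from $G$. Player~2 has value $v_2=2\sqrt B/\delta$ and bids $(\delta v_2/2)^2=B$. Any further players have value $0$ and bid $0$, which is optimal for them.

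\begin{claim}\label{claim:one}
Every bid in $[0,1]$ is a best response for player~1.
\end{claim}
\begin{proof}
A bid $b\in[0,1]$ wins with probability $G(b)$, so its expected utility is
\[
G(b)\,(1-b)-(1-G(b))\,Cb=\frac{Cb\,(1-b)-(1-b)\,Cb}{Cb+1-b}=0\enspace.
\]
A bid above $1$ has negative utility.
\end{proof}

\begin{claim}\label{claim:two}
The bid $B$ is a best response for player~2 when her value is $v_2=2\sqrt B/\delta$.
\end{claim}
\begin{proof}
A bid $b\ge0$ wins with probability at most $1-\delta+\delta\sqrt b$, with equality for $b\in(0,1]$. Its expected utility is therefore at most
\[
v_2\bigl(1-\delta+\delta\sqrt b\bigr)-b=(1-\delta)\,v_2+B-\bigl(\sqrt b-\sqrt B\bigr)^2\enspace.
\]
The bid $b=B$ maximizes this bound and attains it.
\end{proof}

So the strategies form an equilibrium. Since $h_C(y)\le y$, the welfare is at most the value of the winner. Player~1 can win only if $b_1>0$, which has probability $\delta$. Using $1-G(b)\le1/(1+Cb)$, the expected value of the winner is thus at most
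\[
\delta+\E[v_2]
=\delta+\frac2\delta\int_0^1\bigl(1-G(t^2)\bigr)\,dt
\le\delta+\frac2\delta\int_0^\infty\frac{dt}{1+Ct^2}
=\delta+\frac{\pi}{\delta\sqrt C}=(1+\pi)\,\delta\enspace.\qedhere
\]
\end{proof}

To compare rates, the construction in~\cite{KK18} uses $h_C$ with $C=\frac{16}{3}M^2\ln(M/2)$ for a parameter $M$ and yields the lower bound $\frac1{12}\ln(M/2)$, which is logarithmic in $C$. That paper also gives an upper bound linear in $C$. We make no claim that the exponent $1/4$ is optimal.

\appendix
\section{Pure Bayes-Nash Equilibria}\label{sec:pure}

To remove the randomization, we derive player~1's value from her bid, just as we did for player~2.

\begin{theorem}
For the auction and utilities of Theorem~\ref{thm:allpay}, there are independent bounded values with $\OPT\ge\frac12$ and a pure Bayes-Nash equilibrium with $\E[\SW]\le\E[\text{value of the winner}]\le(\frac32+\pi)\,\delta$.
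\end{theorem}

\begin{proof}
With $F$ and $G$ as before, define a continuous increasing bijection of $[0,1]$ by
\[
\varphi(q)=\frac{1+q}{2}\cdot G^{-1}(q)=\frac{1+q}{2}\cdot\frac{q}{q+C(1-q)}\enspace.
\]
Let $B=\varphi(Q)$ for $Q$ uniform on $(0,1]$. Player~2 again has value $2\sqrt B/\delta$ and bids $B$. Independently, draw $A$ from $F$ and set $r=\varphi^{-1}(A)$. Player~1 has value $v_1=\frac12+r$ and bids $\varphi(v_1-\frac12)=A$. Further players are unchanged. All strategies are pure, and Claim~\ref{claim:two} still holds because player~1's bid still has distribution $F$.

If player~1 bids $\varphi(q)$, she wins with probability $q$ and has expected utility
\[
q\,h_C(v_1-\varphi(q))-(1-q)\,C\varphi(q)
\le qv_1-\bigl(q+C(1-q)\bigr)\varphi(q)
=\frac{r^2-(q-r)^2}{2}\enspace.
\]
The choice $q=r$ maximizes this bound and attains it, because $\varphi(r)\le\frac{1+r}{2}\le v_1$. Bids above $1$ are worse than the bid $1$. So we have an equilibrium.

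Since $\varphi\le G^{-1}$, the expectation of $v_2$ is no larger than before, that is, at most $\pi\delta$. Player~1 wins with probability at most $\delta$, and $\frac12\le v_1\le\frac32$. The stated bounds follow.
\end{proof}

\end{document}
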